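# A Tight Greedy Guarantee for Diversified Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified recommenders often build a list greedily, scoring each item by its relevance plus its total distance to the items already chosen. Ding et al. (2021) base their Linear Modular Dispersion Bandit (LMDB) on this rule and give it an approximation ratio of 1/4. On arbitrary metrics the ratio cannot asymptotically exceed 1/2. However, the distances common in recommendation are of negative type, and existing analyses of the rule do not use this property. We prove that on metrics of negative type its worst-case ratio tends to **exactly 3/4** as the list length $K$ grows. This class includes the Euclidean, Manhattan and Jaccard distances. For cosine distance, which is not a metric, we prove a ratio of $12/17-O(K^{-1/2})$ and show that 3/4 is not attained. Both guarantees tolerate errors in the greedy choices. As a consequence, the LMDH bandit algorithm has $\tilde O(K(d+m)\sqrt n)$ scaled regret at these larger factors, and linear scaled regret at every factor above 3/4.

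## 1 Introduction

A recommended list should be relevant without being repetitive. A standard utility for this purpose adds the relevance scores of the items to the sum of their pairwise distances. Ding et al. (2021) study an interactive version in which the weights of both parts are learned from clicks. Their learner fills the list from the top, each time taking the item with the largest optimistic marginal gain. Its long-run quality is therefore decided by the plain greedy rule.

The guarantees for this rule are weak. Ding et al. give the ratio 1/4 for metrics and leave its improvement as future work. Their experiments use cosine distance, which violates the triangle inequality, and show ratios above 0.99. Hard instances for general metrics bring the ratio down to about 1/2 (Birnbaum and Goldman 2009). But cosine, Euclidean, Manhattan, Hamming and Jaccard distances all have *negative type*, and so does every non-negative mixture of them that a user's preferences can produce.

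In this paper, we ask how much the greedy rule can lose on such distances. Our contributions are as follows: (1) we prove that its asymptotic ratio on metrics of negative type is exactly 3/4; (2) we prove the asymptotic lower bound $12/17>0.705$ for every distance of negative type; (3) we construct cosine instances on which the ratio stays below 3/4, so the triangle inequality changes the answer; (4) we transfer these results to the bandit setting without changing the learning algorithm.

## 2 Related Work

### Diversified Recommendation

Ravi, Rosenkrantz, and Tayi (1994) analyze the greedy rule for metric dispersion without relevance. Birnbaum and Goldman (2009) use factor-revealing linear programs to show that its asymptotic ratio is exactly 1/2. Borodin, Lee, and Ye (2012) allow submodular relevance and obtain 1/2 with a modified rule that halves the relevance gain. Abbasi Zadeh and Ghadiri (2015) extend that analysis to relaxed triangle inequalities, which gives 1/4 for cosine distance. Zadicario and Milo (2026) analyze noisy and subsampled greedy rules, with ratios up to 1/2.

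Cevallos, Eisenbrand, and Zenklusen (2016; 2017) brought negative type into this problem, and theirs is the closest work. Their local search achieves $1-O(1/K)$, and for pure dispersion on $L$ items it takes time $O(LK^2\log K)$. It remains the stronger offline method for one fixed $K$. The greedy rule takes time $O(LK)$ and produces one ranking for all lengths. We know of no previous guarantee bounded away from 1/2 on this class, either for the greedy rule or for all long prefixes of a single ranking.

### Interactive Recommendation

Streeter and Golovin (2008) and Yue and Guestrin (2011) bound the regret of online greedy methods for submodular utilities by summing the errors made at each position. We follow that approach, using the confidence sets of Abbasi-Yadkori, Pál, and Szepesvári (2011). For LMDB, Ding et al. (2021) state a regret bound of $\tilde O(K(d+m)\sqrt n)$ at the scaling factor 1/4.

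## 3 Problem Formulation

Let $E$ be a set of $L\ge K$ items. In LMDB, a preference vector $\eta=(\theta,\beta)\in\mathbb R^{d+m}$ weights $d$ modular functions $R_i$ and $m$ distances $h_i$. Write $r=\sum_i\theta_iR_i$ and $h=\sum_i\beta_ih_i$. The utility of a set $A$ is

$$F(A)=\sum_{a\in A}r(a)+\sum_{\{a,a'\}\subseteq A}h(a,a').$$

Like Ding et al., we assume $r\ge0$ and $\beta\ge0$. Then $F$ is monotone. We denote an optimal set of size $K$ by $A^*$.

**Negative Type.** A distance $h$ has negative type if there are Euclidean vectors $x_a$ with $h(a,a')=\|x_a-x_{a'}\|^2$ (Schoenberg 1938). It is a *metric of negative type* if it also satisfies the triangle inequality. Distinct items may be at distance zero. Both classes are closed under non-negative combinations.

**Greedy Error.** The gain of adding $a$ to $S$ is $F(a|S)=r(a)+\sum_{a'\in S}h(a,a')$. For a list $A=(a_1,\dots,a_K)$ of distinct items, let $A^k=\{a_1,\dots,a_k\}$ and

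$$e_k=\max_{a\notin A^{k-1}}F(a|A^{k-1})-F(a_k|A^{k-1}),\qquad e(A)=\sum_{k=1}^Ke_k .$$

We call $A$ *greedy* if $e(A)=0$. The greedy lists are exactly the possible outputs of Algorithm 1 of Ding et al.

**Optimization.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, if $h$ has negative type, every list $A$ of $K$ distinct items satisfies*

$$F(A)\ \ge\ \Big(\gamma_0-\frac{C}{\sqrt K}\Big)F(A^*)-C\sqrt K\,e(A).$$

*Here $\gamma_0=3/4$ if $h$ is a metric, and $\gamma_0=12/17$ otherwise.*

The constant does not depend on the dimension, the number of items, or the scale of the scores. Prefixes of greedy lists are greedy, so one greedy ranking satisfies the bound at every cutoff simultaneously.

**Theorem 2.** *(a) For every $K\ge2$, there is a Hamming instance on which every greedy list has $F(A)\le\frac34F(A^*)$.*

*(b) For every $K$ divisible by 8, there is a cosine instance on which every greedy list has*

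$$F(A)\le\Big(\frac34-\frac1{784}+O(1/K)\Big)F(A^*).$$

Thus the worst-case ratio on metrics of negative type lies between $3/4-C/\sqrt K$ and $3/4$.

The idea behind Theorem 1 is as follows. The greedy rule measures diversity from the centroid of the current prefix, whereas the final utility measures it from the centroid of the whole list. Movement of the centroid can therefore devalue earlier choices. But movement also forces the earlier gains to have been larger. We balance these two effects with a potential function. In the metric case, the first effect is controlled by the distance from the centroid to its nearest item, and this yields the exact constant. The proofs are in the Appendix.

## 4 Bandit Model and Learning Algorithm

In round $t$, the agent receives candidates $E_t\subseteq E$ with $|E_t|\ge K$ and displays a list $A_t$ of $K$ of them. Gains are linear in the unknown preferences: $F(a|S)=\langle\eta^*,\Delta(a|S)\rangle$. The known vector $\Delta(a|S)$ has entries $R_i(a)$ and $\sum_{a'\in S}h_i(a,a')$. Each position returns an independent Bernoulli reward whose mean is its gain. We assume that $\|\eta^*\|\le1$, and that $F(a|S)\in[0,1]$ and $\|\Delta(a|S)\|\le B$ whenever $|S|<K$.

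We use the LMDH algorithm in the ridge regression form in which Ding et al. analyze it, with regularization parameter 1. Let $\zeta_{t,k}$ and $w_{t,k}$ be the feature vector and reward at position $k$ of round $t$. Put

$$\Gamma_t=I+\sum_{i<t}\sum_k\zeta_{i,k}\zeta_{i,k}^{T},\qquad \hat\eta_t=\Gamma_t^{-1}\sum_{i<t}\sum_kw_{i,k}\zeta_{i,k}.$$

At each position, LMDH takes an unused candidate whose feature vector $\zeta$ maximizes $\langle\hat\eta_t,\zeta\rangle+\alpha\|\zeta\|_{\Gamma_t^{-1}}$.

## 5 Regret Analysis

Let $A_t^*$ be an optimal $K$-subset of $E_t$. The $\gamma$-scaled regret is

$$R^\gamma(n)=\sum_{t=1}^n\mathbb E\big[F(A_t^*)-F(A_t)/\gamma\big].$$

**Theorem 3.** *Let $I_n=(d+m)\log\big(1+\frac{nKB^2}{d+m}\big)$, and run LMDH with $\alpha=1+\sqrt{I_n+2\log(nK)}$.*

*(a) Suppose that $h$ has negative type and that $\gamma=\gamma_0-C/\sqrt K\ge1/2$, with $\gamma_0$ and $C$ as in Theorem 1. Then*

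$$R^\gamma(n)\le O\big(\alpha K\sqrt{nI_n}+KI_n+1\big)=\tilde O\big(K(d+m)\sqrt n\big).$$

*(b) For every $K\ge2$ and $\gamma>3/4$, there is an instance with $d=m=1$ and a metric of negative type on which $R^\gamma(n)=\Omega(n)$.*

Part (a) has the same order as the bound of Ding et al. For long lists and metrics of negative type, its benchmark is almost three times as large. By part (b), this benchmark is asymptotically the best possible for LMDH.

## 6 Conclusion and Future Work

We have determined the asymptotic ratio of greedy diversification on metrics of negative type, together with the corresponding scaling factor of LMDH. Two questions remain open. For cosine distance, we only locate the asymptotic ratio between $12/17$ and $3/4-1/784$. We also have not optimized $C$, so Theorem 1 is informative only for long lists, and it does not explain the ratios observed at small $K$.

## Appendix A: Proof of Theorem 1

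We first fix notation. The case $L=K$ is trivial, so assume $L>K$. Translate the vectors so that $\sum_{a\in A}x_a=0$. Put $r_a=r(a)/K$ and $f_a=r_a+\|x_a\|^2$. Every $K$-set $S$ satisfies

$$\frac{F(S)}{K^2}=\frac1K\sum_{a\in S}f_a-\Big\|\frac1K\sum_{a\in S}x_a\Big\|^2. \tag{1}$$

Let $c$ maximize $f_a$ over $a\notin A$, and define

$$G=\frac{F(A)}{K^2},\qquad P=f_c,\qquad \tau=K^{-1/2},\qquad \mathcal E=\tau(G+P)+\frac{e(A)}{\tau K^2}.$$

Throughout this appendix, implied constants are absolute and derivatives are taken almost everywhere. Integrals without limits are over $s\in[0,1]$.

**The list as a path.** For $s\in(\frac{k-1}K,\frac kK]$, let $a(s)=a_k$ and $\epsilon(s)=e_k/K$. For $s>1$, let $a(s)=c$. We write $x,r,f$ for the step functions $x_{a(s)},r_{a(s)},f_{a(s)}$. Then $G=\int f$ and $\int\epsilon=e(A)/K^2$. The running centroid is $\mu(s)=\frac1s\int_0^sx$, and $\mu(1)=0$.

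**Looking ahead.** Let $\pi_s$ be the distribution of $a(s+\tau\xi)$, where $\xi$ is exponential with mean 1. For any function $\varphi$ on items, the average $\bar\varphi(s)=\mathbb E_{\pi_s}\varphi$ satisfies

$$\tau\bar\varphi'(s)=\bar\varphi(s)-\varphi(a(s)),\qquad\bar\varphi(1)=\varphi(c). \tag{2}$$

Let $y(s)=\mathbb E_{\pi_s}x_a$ and $\sigma(s)=\mathbb E_{\pi_s}\|x_a-y(s)\|^2$. Applying (2) to $x_a$ and to $\|x_a\|^2$ gives

$$\tau y'=y-x,\qquad \tau\sigma'=\sigma-\|x-y\|^2,\qquad \sigma(1)=0,\qquad \int(\|y\|^2+\sigma)\le G+\tau P. \tag{3}$$

Define the smoothed centroid $\nu=(s\mu+\tau y)/(s+\tau)$, and put $q=\|x-\nu\|^2$. Since $(s\mu+\tau y)'=y$, we have

$$(s+\tau)\nu'=y-\nu,\qquad s(\nu-\mu)=\tau(y-\nu),\qquad \nu(1)=\frac{\tau x_c}{1+\tau}. \tag{4}$$

Hardy's inequality gives $\int\|\mu\|^2\le4\int\|x\|^2$. Also, $\nu$ is a convex combination of $\mu$ and $y$. Hence

$$\int\big(\|x\|^2+\|y\|^2+\|\mu\|^2+\|\nu\|^2+\sigma\big)=O(G+\tau P). \tag{5}$$

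The first lemma is the only step that uses the greedy errors.

**Lemma 1.** *Let $X$ be Lipschitz on $[0,1]$, with $X(0)=0$ and $0\le X'(s)\le8s$. Suppose that $J=X/s$ is non-decreasing on $(0,\tau]$. Then*

$$X(1)P\le\int J'r+\int\big(X'q-2sX\|\nu'\|^2\big)+O(\mathcal E).$$

*Proof.* We have $0\le J\le4s$ and $|J'|\le8$. Moreover, $0\le J'+J/\tau\le12/\tau$. The lower bound holds by assumption for $s<\tau$, and follows from $J'\ge-J/s$ for $s>\tau$.

Define

$$g_s(a)=r_a+\int_0^sh(a,a(u))\,du,\qquad g(s)=g_s(a(s)),\qquad \bar g(s)=\mathbb E_{\pi_s}g_s(a).$$

At $s=(k-1)/K$, we have $g_s(a)=F(a|A^{k-1})/K$. So for $s\in(\frac{k-1}K,\frac kK]$ and $a\notin A^{k-1}$,

$$g_s(a)\le g(s)+\epsilon(s)+h(a,a_k)/K.$$

The distribution $\pi_s$ is supported on such items. Put $D=\mathbb E_{\pi_s}h(a,a(s))=\|x-y\|^2+\sigma$. Averaging the last inequality gives $\bar g-g\le\epsilon+\tau^2D$.

By (2) and the product rule, $\bar g'=D+(\bar g-g)/\tau$. Therefore

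$$(J\bar g)'=J'g+JD+(J'+J/\tau)(\bar g-g).$$

Integrating and using (5), we obtain

$$J(1)\bar g(1)\le\int(J'g+JD)+O(\mathcal E).$$

Let $W(s)=\int_0^s\|x(u)-\mu(s)\|^2du$. Then

$$W'=\|x-\mu\|^2,\qquad g=r+s\|x-\mu\|^2+W,\qquad \bar g(1)=P+W(1).$$

Integrate $J'W$ by parts and use $sJ'-J=X'-2J$. This yields

$$X(1)P\le\int\big(J'r+(X'-2J)\|x-\mu\|^2+JD\big)+O(\mathcal E).$$

We make two substitutions, each at a cost of $O(\mathcal E)$ by (5). First, we replace $\|x-\mu\|^2$ by $q$. This is allowed because $|X'-2J|\le8s$, while (4) gives

$$s\,\big|\|x-\mu\|^2-q\big|\le\tau\|y-\nu\|\,\|2x-\mu-\nu\|.$$

Second, we replace $D$ by $2\|x-y\|^2$. This is allowed because (3) gives $\int J\sigma=\int J\|x-y\|^2-\tau\int J'\sigma$. Thus

$$X(1)P\le\int\Big(J'r+X'q-2J\big(q-\|x-y\|^2\big)\Big)+O(\mathcal E).$$

Since $x-y=-\tau y'$, we have

$$q-\|x-y\|^2=\|y-\nu\|^2-\tau\big(\|y-\nu\|^2\big)'-\frac{2\tau}{s+\tau}\|y-\nu\|^2 .$$

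After multiplication by $J$, the last two terms integrate to $O(\mathcal E)$. For the middle term, integrate by parts and use $\|y(1)-\nu(1)\|^2\le P$. For the last term, use $J\le4s$. Finally, $J\|y-\nu\|^2\ge sX\|\nu'\|^2$ by (4). ∎

**Marked positions.** The next two lemmas are geometric. Let $\chi:[0,1]\to\{0,1\}$ be any step function. Define

$$b(s)=\int_0^s\chi,\qquad \hat b=\min\{b,\tfrac12\},\qquad H(u)=\begin{cases}u^2,&u\le\frac12,\\ u-\frac14,&u\ge\frac12.\end{cases}$$

Note that $b\le s$, $H'(b)=2\hat b$, and $H(b)=2\hat bb-\hat b^2\ge\hat b^2$. We also define

$$\Omega(s)=\int_0^s\|x(u)-\nu(s)\|^2du,\qquad \Phi(s)=\int_0^s\chi(u)\|x(u)-\nu(s)\|^2du,$$

$$T(s)=\int_0^s(x(u)-\nu(s))\,du,\qquad Y(s)=\int_0^s\chi(u)(x(u)-\nu(s))\,du.$$

Differentiation gives

$$\Omega'=q-2\langle T,\nu'\rangle,\qquad\Phi'=\chi q-2\langle Y,\nu'\rangle. \tag{6}$$

By (4), $T=-\tau(y-\nu)$ and $\|\nu(1)\|\le\tau\sqrt P$. Together with (5), this gives

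$$\int s\|T\|\|\nu'\|=O(\mathcal E),\qquad \Omega(1)=\int\|x\|^2+O(\mathcal E),\qquad\Phi(1)=\int\chi\|x\|^2+O(\mathcal E). \tag{7}$$

**Lemma 2.** *Suppose that $h$ is a metric of negative type, and let $X=H(s)+3H(b)$. Then*

$$\int\big(X'q-2sX\|\nu'\|^2\big)\le\int(1+3\chi)\|x\|^2+3\big(\tfrac12-\hat b(1)\big)^2P+O(\mathcal E).$$

*Proof.* Let $\rho(s)=\min_{a\in E}\|\nu(s)-x_a\|$ and $\psi(s)=\frac32\max\{s-\frac12,0\}$. Consider the Lipschitz potential

$$\Lambda=H'(s)\,\Omega+6\hat b\,\Phi+(\psi-3\hat b^2)\rho^2,\qquad\Lambda(0)=0.$$

Fix a point $s$ at which all the functions involved are differentiable. Let $z$ be an item vector nearest to $\nu(s)$, and put $w=\nu(s)-z$. The function $\|\nu-z\|^2-\rho^2$ has a minimum at $s$, so $(\rho^2)'=2\langle w,\nu'\rangle$. We also have $\Omega\ge s\rho^2$ and $\Phi\ge b\rho^2$. Using (6) and discarding the term $6\hat b'(\Phi-\hat b\rho^2)\ge0$, we get

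$$\Lambda'\ge X'q+\lambda\rho^2-2\langle Q,\nu'\rangle-2H'(s)\langle T,\nu'\rangle, \tag{8}$$

where

$$Q=6\hat bY+(3\hat b^2-\psi)w,\qquad \lambda=sH''(s)+\psi'(s)=\begin{cases}2s,&s<\frac12,\\ \frac32,&s>\frac12.\end{cases}$$

The triangle inequality for $h$ says that $\langle x_a-z,x_{a'}-z\rangle\ge0$ for all items $a,a'$. Inserting signs into a sum of such vectors therefore cannot increase its norm. So the vector

$$N=\int_0^s(2\chi(u)-1)(x(u)-z)\,du=2Y-T+(2b-s)w$$

satisfies $\|N\|\le\|T+sw\|\le s\rho+\|T\|$.

Put $M_1=3H(b)+\psi$, $M_2=6\hat bs-M_1$, and $M=\max\{M_1,M_2\}$. Substituting for $Y$ gives

$$Q=(3\hat bs-M_1)w+3\hat b(N+T).$$

Since $|3\hat bs-M_1|+3\hat bs=M$, it follows that

$$\|Q\|\le M\rho+6s\|T\|. \tag{9}$$

We claim that

$$M^2\le2sX\lambda. \tag{10}$$

*Case $s<\frac12$.* Here $X=s^2+3b^2$ and $M=3b(2s-b)$. Since $s^2-3bs+3b^2\ge0$, we have $M\le s(s+3b)$. By Cauchy–Schwarz, $(s+3b)^2\le4X$. Thus $M^2\le4s^2X$.

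*Case $s>\frac12$.* We need $M^2\le3sX$. From $\psi\le H(s)$ we get $M_1\le X$. From $H(b)\le s-\frac14$ and $\psi\le\frac34$ we get $M_1\le3s$. This proves (10) when $M=M_1$.

If $b\ge\frac12$, then $M_1\ge\frac32s$ and $M_2=3s-M_1$, so $M=M_1$. It remains to treat $b<\frac12$ with $M=M_2$. In that case,

$$M_2=\tfrac32s-3\big(\tfrac12-b\big)\big(2s-\tfrac12-b\big)\le\tfrac32s,$$

$$2X-M_2=(3b-s)^2+\big(-s^2+\tfrac72s-\tfrac54\big)>0.$$

The last bracket is positive because it is concave in $s$ and positive at $s=\frac12$ and $s=1$. Multiplying the two bounds on $M_2$ proves (10).

By (10), $2M\rho\|\nu'\|\le\lambda\rho^2+2sX\|\nu'\|^2$. So (8) and (9) give

$$\Lambda'\ge X'q-2sX\|\nu'\|^2-O(s\|T\|\|\nu'\|). \tag{11}$$

At $s=1$, the coefficient of $\rho^2$ in $\Lambda$ is

$$\tfrac34-3\hat b^2=3(1-2\hat b)\hat b+3\big(\tfrac12-\hat b\big)^2.$$

We have $\hat b\rho^2\le\Phi$ and $\rho(1)^2\le\|x_c-\nu(1)\|^2\le P$. Hence

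$$\Lambda(1)\le\Omega(1)+3\Phi(1)+3\big(\tfrac12-\hat b(1)\big)^2P.$$

Integrating (11) and applying (7) completes the proof. ∎

Without the triangle inequality, we use a different weight. Let

$$H_0(s)=\int_0^s\min\Big\{2u,\frac{1+3u}4\Big\}du.$$

Then $\frac34\le H_0''\le2$, $H_0'(1)=1$, and $H_0(1)=\frac35$. The function $H_0'(s)/s$ is non-increasing, and hence so is $H_0(s)/s^2$. Thus $H_0(s)\ge\frac35s^2$.

**Lemma 3.** *Suppose that $h$ has negative type. Let $\kappa=\frac{12}5$ and $X=H_0(s)+\kappa H(b)$. Then*

$$\int\big(X'q-2sX\|\nu'\|^2\big)\le\int(1+\kappa\chi)\|x\|^2+O(\mathcal E).$$

*Proof.* Take $\Lambda=H_0'\Omega+2\kappa\hat b\Phi$. By (6),

$$\Lambda'\ge X'q+\tfrac34\Omega-4\kappa\hat b\|Y\|\|\nu'\|-O(s\|T\|\|\nu'\|).$$

Write

$$Y=\int_0^s\Big(\chi(u)-\frac{b(s)}s\Big)(x(u)-\nu(s))\,du+\frac{b(s)}sT.$$

Cauchy–Schwarz gives $\|Y\|\le\sqrt{b(s-b)\Omega/s}+\|T\|$. Next, $X\ge\kappa(s^2/4+\hat b^2)\ge\kappa s\hat b$ and $b^2(s-b)\le\frac4{27}s^3$. Therefore

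$$(2\kappa\hat b)^2\,\frac{b(s-b)}s\le\frac{16}{27}\kappa^2\hat bs^2\le\frac{64}{45}sX\le\frac34\cdot2sX.$$

By the arithmetic–geometric mean inequality,

$$4\kappa\hat b\sqrt{b(s-b)\Omega/s}\;\|\nu'\|\le\tfrac34\Omega+2sX\|\nu'\|^2.$$

So (11) also holds for this potential. Integrate it, and use $\Lambda(0)=0$, $\Lambda(1)\le\Omega(1)+\kappa\Phi(1)$, and (7). ∎

**Completing the proof.** Set $\chi(s)=1$ exactly when $s>\tau$ and $a(s)\notin A^*$. Every item of $A^*\setminus A$ has $f_a\le P$, and $|A^*\setminus A|=|A\setminus A^*|$. So (1) gives

$$\frac{F(A^*)}{K^2}\le G+\int\chi\,(P-f)+\tau P. \tag{12}$$

This is a form of the Frank–Wolfe duality gap bound (see Jaggi 2013).

Take $(\kappa,X_0)=(3,H)$ in the metric case, and $(\kappa,X_0)=(\frac{12}5,H_0)$ otherwise. Let $X=X_0(s)+\kappa H(b)$. Since $0\le X_0''\le2$, we have $0\le X'\le8s$ and

$$\Big(\frac{X_0}s\Big)'=\frac1{s^2}\int_0^suX_0''(u)\,du\in[0,1].$$

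Also,

$$\Big(\frac{H(b)}s\Big)'\le\chi\Big(\frac{2\hat b}s-\frac{\hat b^2}{s^2}\Big)\le\chi.$$

As $b=0$ on $[0,\tau]$, Lemma 1 applies, and $J'\le1+\kappa\chi$. In both cases $X_0(1)=\kappa/4$, so

$$X(1)=\kappa b(1)+\kappa\big(\tfrac12-\hat b(1)\big)^2.$$

Combine Lemma 1 with Lemma 2 or Lemma 3, and use $r\ge0$. This gives

$$\kappa b(1)P\le\int(1+\kappa\chi)f+O(\mathcal E).$$

Equivalently, $\kappa\int\chi(P-f)\le G+O(\mathcal E)$. By (12),

$$G\ge\frac{\kappa}{1+\kappa}\cdot\frac{F(A^*)}{K^2}-O(\mathcal E), \tag{13}$$

where $\kappa/(1+\kappa)=\gamma_0$.

It remains to remove $P$ from the error term. Lemma 1 with $X=s^2$, together with (5), gives

$$P=O\Big(G+\tau P+\frac{e(A)}{\tau K^2}\Big).$$

Once $K$ exceeds an absolute constant, the term $\tau P$ can be absorbed into the left side. Since $F(A)\le F(A^*)$, we then have $K^2\mathcal E=O(\tau F(A^*)+e(A)/\tau)$, and (13) is the desired bound. For the remaining values of $K$, enlarge $C$ so that $\gamma_0-C/\sqrt K\le0$. ∎

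## Appendix B: Proof of Theorem 2

Let $v_0,v_1,\dots$ be the standard basis vectors.

**(a)** Put $j=\lfloor K/2\rfloor$. Take $j$ items at the origin, each with relevance $j-\frac12$. Add the items $v_1,\dots,v_K$, each with relevance 0. Squared Euclidean distance equals Hamming distance on these points.

After $k\le j-1$ items at the origin have been chosen, each $v_i$ has gain $k<j-\frac12$. So every greedy list contains all $j$ items at the origin. Its value is

$$j\big(j-\tfrac12\big)+(K-j)(K-1)=K(K-1)-j\big(K-j-\tfrac12\big)=\tfrac34K(K-1),$$

for either parity of $K$. The set $\{v_1,\dots,v_K\}$ has value $K(K-1)$.

**(b)** We first use squared Euclidean distance on the following items.

| Number of items | Vector | Relevance |
|---|---|---|
| $K/2$ | $0$ | $(K-1)/2$ |
| $K/8$ | $v_0$ | $1/4$ |
| $K/8$ | $-v_0$ | $1/4$ |
| $7K/8$ | $\frac17v_0+\frac{\sqrt{48}}7v_i$, for $1\le i\le 7K/8$ | $0$ |

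All nonzero vectors have norm 1. As in (a), a greedy list first takes every item at the origin. Afterwards, let $p$ be the sum of the chosen vectors. The gain of a remaining item $a$ is $r(a)-2\langle x_a,p\rangle$ plus a term independent of $a$.

When $p=0$, the rule takes one of $\pm v_0$. At the next step it takes the opposite vector, which restores $p=0$. It thus exhausts the second and third rows, and then takes $K/4$ items from the last row. Identity (1) holds for any choice of origin, and it gives

$$F(A)=\frac{K^2}4+\frac{K^2}2-\Big(\frac K{28}\Big)^2+O(K).$$

The last two rows together form a $K$-set whose $v_0$-coordinates sum to zero. Its value is $K^2-O(K)$. This proves the stated ratio for squared Euclidean distance.

To obtain cosine distance, give item $a$ the feature vector $z_a=(1,\delta x_a)$ and use the diversity weight $2/\delta^2$. As $\delta\to0$,

$$2\delta^{-2}\big(1-\cos(z_a,z_{a'})\big)\to\|x_a-x_{a'}\|^2.$$

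There are finitely many lists, and their utilities and greedy errors are continuous in the distances. For sufficiently small $\delta$, every greedy list of the cosine instance is therefore greedy in the limit instance, and its ratio changes by at most $1/K$. ∎

## Appendix C: Proof of Theorem 3

We use Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011). It applies to ridge regression with regularization 1, predictable features, conditionally 1-sub-Gaussian noise, and $\|\eta^*\|\le1$. It states that, with probability at least $1-\delta$, for all $t$,

$$\|\hat\eta_t-\eta^*\|_{\Gamma_t}\le1+\sqrt{\log\det\Gamma_t+2\log(1/\delta)}.$$

Our observations meet these conditions when they are ordered by round and then by position. Take $\delta=1/(nK)$. The trace–determinant inequality gives $\log\det\Gamma_{n+1}\le I_n$, so the right side is at most $\alpha$ for $t\le n$.

On this event, every optimistic score is at least the true gain, and exceeds it by at most twice the bonus. Hence

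$$e(A_t)\le2\alpha\sum_k\|\zeta_{t,k}\|_{\Gamma_t^{-1}}.$$

Let $\ell_t=\log(\det\Gamma_{t+1}/\det\Gamma_t)$, so that $\ell_t\ge0$ and $\sum_t\ell_t\le I_n$. Call a round *regular* if $\ell_t\le1$. At most $I_n$ rounds are not regular.

For positive semidefinite $U$, we have $\det(I+U)\ge1+\operatorname{tr}U$. So in a regular round,

$$\sum_k\|\zeta_{t,k}\|^2_{\Gamma_t^{-1}}\le \exp(\ell_t)-1\le2\ell_t.$$

By Cauchy–Schwarz, on the confidence event,

$$\sum_{t\text{ regular}}e(A_t)\le2\alpha\sqrt{2nKI_n}. \tag{14}$$

**(a)** Apply Theorem 1 to the true utility on the ground set $E_t$. Since $\gamma\ge1/2$,

$$F(A_t^*)-F(A_t)/\gamma\le2C\sqrt K\,e(A_t).$$

By (14), the regular rounds contribute $O(\alpha K\sqrt{nI_n})$ on the confidence event. Every round contributes at most $K$. So the other rounds contribute at most $KI_n$, and failure of the confidence event contributes at most $nK\delta=1$.

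**(b)** Present the instance of Theorem 2(a) in every round. Use $\eta^*=(\frac12,\frac12)$ and

$$\Delta(a|S)=\frac1{4K}\Big(r(a),\ \sum_{a'\in S}h(a,a')\Big).$$

This only rescales the utility, and it satisfies our assumptions with $B=1$.

There are finitely many lists, so every non-greedy list has error at least some $e_{\min}>0$ that does not depend on $n$. By (14) and the bound on the number of non-regular rounds, the expected number of non-greedy rounds is $o(n)$. Each such round contributes at least $-K/\gamma$ to the regret. Each greedy round contributes at least $\big(1-\frac3{4\gamma}\big)F(A^*)>0$. Therefore $R^\gamma(n)=\Omega(n)$. ∎
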